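# Community Bayes for Any Distribution and Any Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Community Bayes splits the features into conditionally independent groups, fits a classifier to each group, and multiplies the results. We show that not knowing the groups costs little, for every distribution and every base classifier with probabilities bounded away from zero. Given classifiers fitted on the sets of at most $d$ out of $p$ features, and $2m$ held-out observations, a polynomial-time procedure competes with all partitions into such sets. Its excess log loss is at most $1+\epsilon$ times the sum of the community regrets and the dependence between communities, plus $O(p\log(pm)/(\epsilon m))$. The remainder has the optimal order when $m$ is polynomial in $p$. No density is estimated, and there is no minimum signal or restricted eigenvalue condition. When the community model is exact and its posteriors are bounded and learnable, the Bayes error exponent is attained once $m/\log p\to\infty$.

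## 1 Introduction

Consider predicting a label $G\in\{1,\ldots,K\}$ from features $X=(X_1,\ldots,X_p)$. When $p$ is large, a flexible classifier fitted to all features needs a great deal of data. Naive Bayes needs little data but misses every interaction.

Le and Hastie [1] proposed an intermediate rule, *community Bayes*. It partitions the features into communities that are independent within each class, and combines the posteriors fitted on the separate communities. The idea is related to semi-naive Bayes [2] and to the product rule for combining classifiers [3]. Its attraction is that any probabilistic classifier can be used, so the distribution of the features need not be modeled. The theory in [1] is much narrower. It recovers the communities of nonparanormal data from rank correlations, when their number is known and all pairs within a community are sufficiently correlated. It does not bound the prediction error.

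Other guarantees also rest on a model for the features. Devijver and Gallopin [4] select block-diagonal Gaussian covariance matrices along a thresholding path, and Cai and Zhang [5] obtain nearly optimal rates for sparse quadratic discriminant analysis. Lepski [6] and Pujol [7] estimate densities with unknown independent blocks, by exhaustive search and by integer programming respectively. Efficient algorithms exist for several discrete graphical models [8, 9]. None of these results applies when the posteriors are simple and the features themselves are too complicated to model.

One can instead regard each partition as an expert. Mixing over all partitions costs about $p\log p/m$ in log loss [10], but takes exponential time. Convex stacking [11] of the fitted log odds is efficient, but its general guarantee has a remainder of order $p\sqrt{\log p/m}$. Fast rates for $\ell_1$ methods use a compatibility condition [12], which classifiers fitted on overlapping sets need not satisfy. For general sparse regression there is evidence that efficient methods need such a condition [13].

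In this paper we obtain the fast rate in polynomial time without such a condition. The procedure does not try to recover the communities, which may be impossible. It measures only the dependence that the fitted classifiers can see, and we prove that the remaining dependence does no harm.

Section 2 states the oracle inequality and a lower bound, and Section 3 describes the procedure. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

## 2 Community Bayes with an Arbitrary Classifier

Each $X_j$ takes values in a standard Borel space, and $p\ge2$. Let $\pi_k$ be the prior of class $k$, let $P_k$ be the law of $X$ given $G=k$, and let $P_{k,S}$ be its marginal on a set $S$ of features. The posterior given $X_S$ is $\eta_S(k\mid x_S)$. A classifier $q$ has risk $\mathcal L(q)=-\mathbb E\log q(G\mid X)$, and $\mathcal L^*$ is the risk of the true posterior given $X$.

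For each nonempty $S$ with $|S|\le d$ we are given a *base classifier* $q_S(k\mid x_S)$. It was fitted by any method on separate data, and we treat it as fixed. Its regret is
$$r(S)=\mathcal L(q_S)-\mathcal L(\eta_S).$$
Our only standing assumption is that, for some $\tau>0$,
$$\pi_k\ge\tau\quad\text{and}\quad q_S(k\mid x_S)\ge\tau\qquad\text{for all }k,S,x_S.$$
The second condition can be enforced by clipping the outputs. Throughout, $c$ and $C$ denote positive constants that depend only on $d$, $K$ and $\tau$.

A partition $\mathcal V$ of the features is *admissible* if its members, the communities, have size at most $d$. With an intercept $b\in\mathbb R^K$ it defines the community Bayes rule
$$q_{\mathcal V,b}(k\mid x)\ \propto\ e^{b_k}\prod_{V\in\mathcal V}q_V(k\mid x_V).$$
This rule has two sources of error, dependence between communities and regret within them:
$$T(\mathcal V)=\sum_k\pi_k\,\mathrm{KL}\Big(P_k\,\Big\|\bigotimes_{V\in\mathcal V}P_{k,V}\Big),\qquad R(\mathcal V)=\sum_{V\in\mathcal V}r(V).$$
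Write $\Psi(\mathcal V)=T(\mathcal V)+R(\mathcal V)$. The model of [1] is the case $T(\mathcal V)=0$.

**Theorem 1.** *For every admissible $\mathcal V$, $\ \min_b\mathcal L(q_{\mathcal V,b})-\mathcal L^*\le\Psi(\mathcal V)$.*

The intercept matters here. Take two equally likely classes and $p$ independent uninformative features, each with base output $(\frac12+a,\frac12-a)$. As $a\to0$ we have $\Psi\sim2pa^2$, whereas the intercept $(1-p)\log\pi_k$ of [1] gives excess risk $\sim2p^2a^2$.

### 2.1 Unknown communities

Suppose we have two independent held-out samples of $(X,G)$, each of size $m$. Put
$$\lambda=\frac{\log(pm)}{m}.$$
Our main result is the following.

**Theorem 2.** *Algorithms 1 and 2 below use $(pm)^{O(d^2+K)}$ arithmetic operations and evaluations of base classifiers. For every distribution and every admissible $\mathcal V$, their output $\hat q$ satisfies*
$$\mathbb E\,\mathcal L(\hat q)\le\min_b\mathcal L(q_{\mathcal V,b})+C\Big(\sqrt{p\lambda\,\Psi(\mathcal V)}+p\lambda\Big).\tag{1}$$
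*Consequently, for every $\epsilon\in(0,1]$,*
$$\mathbb E\,\mathcal L(\hat q)-\mathcal L^*\le(1+\epsilon)\min_{\mathcal V}\Big\{T(\mathcal V)+\sum_{V\in\mathcal V}r(V)\Big\}+\frac{C\,p\log(pm)}{\epsilon\,m}.\tag{2}$$

We note four features of this result.

1. The community model need not hold. Departure from it is charged at its Kullback–Leibler cost.
2. Dependence within a community is unrestricted. It may be singular, very weak, or invisible in pairs of features.
3. The base classifier has to work only on the communities of the comparison partition. It may fail on every other set, including subsets of a community. This matters because marginals of a simple model, such as logistic regression, are often not simple.
4. By Pinsker's inequality, the excess misclassification error of $\hat q$ is at most $\sqrt{2(\mathcal L(\hat q)-\mathcal L^*)}$.

The remainder cannot be substantially improved, even with unlimited computation.

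**Theorem 3.** *Let $K=d=2$, $\tau=1/4$, $m\ge 1$, and let $p\ge64$ be even. There are fixed base classifiers and a family of distributions, each with $\min_{\mathcal V}\Psi(\mathcal V)=0$, over which every procedure based on $2m$ observations has worst-case expected excess risk at least $c\min(1,p\log p/m)$.*

## 3 Community Estimation

### 3.1 Main idea

Stacking has a slow rate because the functions it combines are large. We therefore first build a *pilot* rule. For every admissible partition, the pilot will differ from the community Bayes rule by $O(p)$ functions from a list of polynomial length, with total mean square $O(\Psi+p\lambda)$. Stacking these small corrections has a fast rate. Changing the dictionary to help an $\ell_1$ method is also the strategy of [14] in sparse regression.

The pilot comes from clustering the features. No test detects all dependence, so the clustering may cut a true community into pieces on which the base classifier is useless. We handle this by building the dependence tests from the base classifiers themselves. If an accurate classifier on $V$ sees no dependence between the pieces of $V$, then its log odds are nearly additive over the pieces. Freezing its arguments outside one piece then supplies the missing classifier for that piece.

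Comparing distributions through a finite class of tests goes back to minimum distance estimation [15]. It also underlies Hellinger-type robust estimation [16] and outcome indistinguishability [17]. Freezing arguments is the anchored decomposition of a function [18], and related substitutions are used in [19] to partition the variables of a function that can be queried.

### 3.2 The pilot rule

Let $\hat P_k$ be the empirical law of class $k$ in the first held-out sample. Define
$$g_{S,k}=\log\frac{q_S(k\mid\cdot)}{q_S(1\mid\cdot)}.$$
A *slice* is some $g_{S,k}$ with any subset of its arguments frozen at values of those features observed in the first sample. Different arguments may be frozen at different observations. Let $\mathcal G_j(U)$ consist of the signed sums of at most $j$ slices whose free arguments lie in $U$. It contains $0$.

We write $\mu f=\int f\,d\mu$. For bounded $u$, define the tilted law and the normalized function
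$$\mu[u]=\frac{e^u\mu}{\mu e^u},\qquad \bar u=u-\log\hat P_1e^u .$$

A *test* on $U$ is a pair $(w,h)$, where $h\in\mathcal G_{4d}(U)\cup\{1\}$ and $w$ is $e^uh$ or $e^uh^2$ for some $u\in\mathcal G_d(U)$. For probability laws $\mu,\nu$ of the features in $U$, put
$$D^+(\mu,\nu)=\max_{(w,h)}\ \max_{|\alpha|\le1}\big\{\alpha(\mu-\nu)w-\alpha^2(\mu+\nu)h^2\big\}.$$
Let $D$ be the same maximum over tests with $u=0$. Both act as a squared Hellinger distance restricted to the tests. The *strength* of a set $U$ with $2\le|U|\le d$ is
$$s(U)=\min_{U=U_1\sqcup U_2}\ \max_k\ D^+\big(\hat P_{k,U},\,\hat P_{k,U_1}\otimes\hat P_{k,U_2}\big),$$
where $U_1$ and $U_2$ are nonempty. The constant $C_0=C_0(d,K,\tau)$ below is specified in the proof of Lemma 3.

> **Algorithm 1: the pilot rule**
>
> 1. Start with singleton blocks. Visit the sets $U$ with $s(U)>C_0\lambda$ in decreasing order of strength.
> 2. On visiting $U$, merge all blocks that meet it, provided their union has at most $d$ features. Call the final partition $\hat{\mathcal B}$.
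> 3. For $B\in\hat{\mathcal B}$ and $k\ge2$, choose $u_{B,k}\in\mathcal G_d(B)$ to minimize $D(\hat P_{k,B},\hat P_{1,B}[u])$.
> 4. Return the scores $F_1=0$ and $F_k=\sum_{B}\bar u_{B,k}$.

If a class is absent from the first sample, we take singleton blocks, $u_{B,k}=0$ and $\bar u=u$. Steps 1 and 2 are single linkage clustering with a cap on the block size, applied to sets of features instead of pairs.

A *correction* on a set $U$ with $|U|\le d$ is a function
$$\bar u-\sum_{A\in\mathcal A}\bar\varphi_A,$$
where $u\in\mathcal G_d(U)$, $\mathcal A$ is a partition of $U$, and $\varphi_A\in\mathcal G_1(A)$. All corrections are bounded by a constant $C_1\ge1$. We write $\|\cdot\|$ for the $L^2$ norm under the law of $X$.

**Theorem 4.** *With probability at least $1-C/m$, the following holds for all admissible $\mathcal V$ and all $k\ge2$. There are corrections $a_{V,k}$ on $V\in\mathcal V$ and $a'_{B,k}$ on $B\in\hat{\mathcal B}$ such that*
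$$\sum_{V}\bar g_{V,k}=F_k+\sum_Va_{V,k}-\sum_Ba'_{B,k},\tag{3}$$
$$\sum_V\|a_{V,k}\|^2+\sum_B\|a'_{B,k}\|^2\le C\big(\Psi(\mathcal V)+p\lambda\big).\tag{4}$$
*If $T(\mathcal V)=0$, then in addition $\hat{\mathcal B}$ refines $\mathcal V$.*

### 3.3 Correcting the pilot

For every set $U$, correction $a$ on $U$, sign, and class $k\ge2$, form the function $\pm a\,e_k$, where $e_k$ is the $k$th unit vector of $\mathbb R^K$. List these functions, with repetitions, as $a_1,\ldots,a_N$. Then $N\le C(pm)^{O(d^2)}$. For $\theta\in\mathbb R^N$ let
$$q^{\theta,b}=\operatorname{softmax}\Big(b+F+\sum_i\theta_ia_i\Big),$$
and let $\ell_t(\theta,b)$ be its log loss on observation $t$ of the second sample.

> **Algorithm 2: the corrected rule**
>
> 1. Run one copy of step 2 for each pair $(b,\gamma)$. Here $b_1=0$, the other $b_k$ range over $m^{-1}\mathbb Z$ with $|b_k|\le(2p+1)\log(1/\tau)$, and $\gamma=2^{-j}/(2C_1)$ for integers $0\le j\le\log_2m$.
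> 2. Start from $\theta_{1,i}=1/N$. At time $t$ predict with $q^{\theta_t,b}$, and then set
> $$\theta_{t+1,i}=\theta_{t,i}\big(1-\gamma\,\partial_{\theta_i}\ell_t(\theta_t,b)\big).$$
> 3. Let $\hat q_t$ be the average of the time-$t$ predictions of all copies, weighted by their sequential likelihoods on the first $t-1$ observations.
> 4. Return $\hat q=m^{-1}\sum_{t=1}^m\hat q_t$.

Step 2 is an unnormalized form of the Prod update [20]. Steps 3 and 4 form the progressive mixture [10].

## 4 Examples

### 4.1 Smooth posteriors and arbitrary features

Let $X\in[0,1]^p$ and $T(\mathcal V)=0$. Suppose each community posterior $\eta_V$ is 1-Lipschitz and at least $\tau$. On a training sample of size $n$, fit a regression histogram with side $h\asymp n^{-1/(2+d)}$ on every $S$. Project its output onto the probability vectors with entries at least $\tau$.

For any law of $X_V$, the histogram has expected squared error at most $C(h^2+1/(nh^{d}))$ [21, Theorem 4.3]. Projection does not increase this error, and $\mathrm{KL}(\eta\|q)\le|\eta-q|_2^2/\tau$. With $m=n$, Theorem 2 gives
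$$\mathbb E\,\mathcal L(\hat q)-\mathcal L^*\le Cp\Big(n^{-2/(2+d)}+\frac{\log(pn)}{n}\Big).$$
The exponent depends on $d$ rather than $p$, although the partition is unknown and the features need not have a density.

This example includes communities of three binary features in which only the parity depends on the class. All within-class rank correlations then vanish, so clustering them as in [1] finds nothing.

### 4.2 Many more features than observations

When $p\gg m$, the Bayes error may be far smaller than $1/m$, and held-out error rates cannot distinguish good partitions. The pilot remains useful because it works with $d$ features at a time. Let $\mathrm{Err}$ be the misclassification probability of the rule $\arg\max_kF_k$, and $\mathrm{Err}^*$ the Bayes error.

**Theorem 5.** *Suppose $\mathcal V$ is admissible, $T(\mathcal V)=0$, and $\eta_V\ge\tau$ for all $V\in\mathcal V$. With probability at least $1-C/m$,*
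$$0\le\frac1p\log\frac{\mathrm{Err}}{\mathrm{Err}^*}\le C\sqrt{\frac{1+R(\mathcal V)}{p}+\frac{\log(pm)}{m}}.$$

Thus, as $p\to\infty$, the pilot has the Bayes error exponent whenever the average regret tends to zero and $m/\log p\to\infty$. This is an analogue, for unknown communities, of the logarithmic sample size that Ng and Jordan [22] found for naive Bayes.

## 5 Conclusions

For communities of bounded size, a classification problem with $p$ features reduces efficiently to its small subproblems. The reduction needs neither the partition nor a model for the features, and its statistical cost is of order $p\log(pm)/m$.

Our algorithm establishes polynomial time and is not designed for practical use. We expect some growth of its exponent with $d$ to be unavoidable, because a noisy parity of $d$ features is a single community. We have not determined whether the exponent can be made linear in $d$, whether $\log m$ can be removed from (2), or whether the dependence on $\tau$ is necessary.

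## A Proofs

We use twice the following identity for a product reference law:
$$\mathrm{KL}\Big(\mu\,\Big\|\bigotimes_A\nu_A\Big)=\mathrm{KL}\Big(\mu\,\Big\|\bigotimes_A\mu_A\Big)+\sum_A\mathrm{KL}(\mu_A\|\nu_A).\tag{5}$$

### A.1 Proof of Theorem 1

Let $M_V$ be the law of $X_V$. Put $z_{V,k}=M_Vq_V(k\mid\cdot)$ and $Q_{k,V}=q_V(k\mid\cdot)M_V/z_{V,k}$. The regret $r(V)$ is the divergence between the joint laws $\eta_VM_V$ and $q_VM_V$. Applying the chain rule with the label first gives
$$r(V)=\mathrm{KL}(\pi\|z_V)+\sum_k\pi_k\mathrm{KL}(P_{k,V}\|Q_{k,V}).\tag{6}$$
Let $Q_k=\bigotimes_VQ_{k,V}$. By (5) and (6), $\sum_k\pi_k\mathrm{KL}(P_k\|Q_k)\le\Psi(\mathcal V)$.

The joint law $\pi_kQ_k$ has posterior $q_{\mathcal V,b}$ with $b_k=\log\pi_k-\sum_V\log z_{V,k}$. By the chain rule with $X$ first, $\mathcal L(q_{\mathcal V,b})-\mathcal L^*$ is at most the divergence between the joint laws, which we have just bounded. ∎

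### A.2 Proof of Theorem 4

For a law $\mu$ on $U$ and a partition $\mathcal A$ of $U$, write $\mu^{\mathcal A}=\bigotimes_{A\in\mathcal A}\mu_A$. A law is *on the grid* if each of its coordinates takes only values observed in the first sample. Let $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, so that $H^2\le\mathrm{KL}$.

Let $\Delta$ denote either $D$ or $D^+$. It is symmetric, and $0\le D\le D^+\le C$. Every test has $|w|\le C|h|\le C$. For a test belonging to $\Delta$, put $v=(\mu+\nu)h^2$. If $\Delta(\mu,\nu)\le\varepsilon$, then
$$|(\mu-\nu)w|\le2\sqrt{\varepsilon v}+2\varepsilon,\tag{7}$$
$$\mu h^2\le3\nu h^2+4\varepsilon.\tag{8}$$
To get (7), maximize over $\alpha$, separating the cases $|(\mu-\nu)w|\le2v$ and $|(\mu-\nu)w|>2v$. To get (8), take $w=h^2$ and $\alpha=1/2$. Conversely, if $|(\mu-\nu)w|\le C(\sqrt{\varepsilon v}+\varepsilon)$ for all tests, then $\Delta(\mu,\nu)\le C\varepsilon$.

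**Lemma 1.** *For probability laws $\mu,\nu,\omega$ the following hold.*

*(a) $\Delta(\mu,\nu)\le CH^2(\mu,\nu)$.*

*(b) $\Delta(\mu,\nu)\le C\{\Delta(\mu,\omega)+\Delta(\omega,\nu)\}$.*

*(c) $\Delta(\mu_A,\nu_A)\le\Delta(\mu,\nu)$.*

*(d) If $\omega$ is on the grid and concerns other features, then $\Delta(\mu\otimes\omega,\nu\otimes\omega)\le\Delta(\mu,\nu)$.*

*(e) If $u\in\mathcal G_d(U)$, then $D(\mu[u],\nu[u])\le CD^+(\mu,\nu)$.*

*(f) Let $\mu=\nu[\delta]$ with $|\delta|\le C$. Suppose $h\in\mathcal G_{4d}(U)$ satisfies $(\mu-\nu)h=(\mu-\nu)\delta$ and $\nu h^2\le C\operatorname{Var}_\nu\delta$. Then $\nu h^2\le CD(\mu,\nu)$.*

*Proof.* (a) By Cauchy–Schwarz, $|(\mu-\nu)w|\le H(\mu,\nu)\sqrt{2(\mu+\nu)w^2}$.

(b) Add (7) for the pairs $(\mu,\omega)$ and $(\omega,\nu)$, and bound $\omega h^2$ by (8).

(c) A test on $A$ is a test on any larger set.

(d) Freezing the other features at a grid point turns a test into a test on the remaining features. For fixed $\alpha$, integrate the defining inequality against $\omega$.

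(e) Put $\varepsilon=D^+(\mu,\nu)$. For $w=h$ or $w=h^2$,
$$\mu[u]w-\nu[u]w=\frac{(\mu-\nu)(e^uw)}{\mu e^u}+\nu(e^uw)\Big(\frac1{\mu e^u}-\frac1{\nu e^u}\Big).$$
By (7), the first term is at most $C(\sqrt{\varepsilon v}+\varepsilon)$ in absolute value. In the second, $|\nu(e^uw)|\le C\sqrt v$, and the test $(e^u,1)$ bounds the bracket by $C\sqrt\varepsilon$. Finally, $v\le C(\mu[u]+\nu[u])h^2$.

(f) Put $\sigma^2=\operatorname{Var}_\nu\delta$. Each $\nu[t\delta]$ with $0\le t\le1$ has density between $c$ and $C$ with respect to $\nu$. Hence
$$(\mu-\nu)h=(\mu-\nu)\delta=\int_0^1\operatorname{Var}_{\nu[t\delta]}(\delta)\,dt\ge c\sigma^2,$$
while $v\le C\sigma^2$. Taking $w=h$ and $\alpha$ a small constant gives $D(\mu,\nu)\ge c\sigma^2$. ∎

By replacing one factor at a time, (b) and (d) give
$$\Delta\Big(\bigotimes_A\mu_A,\bigotimes_A\nu_A\Big)\le C\sum_A\Delta(\mu_A,\nu_A)\tag{9}$$
for at most $d$ factors on the grid. Below, (b) is always applied a number of times bounded in terms of $d$.

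**Lemma 2.** *With probability at least $1-C/m$, every class is observed and, for all $k$, all $|U|\le d$ and all splits $U=U_1\sqcup U_2$,*
$$D^+(\hat P_{k,U},P_{k,U})\le C\lambda,\qquad D^+\big(\hat P_{k,U_1}\otimes\hat P_{k,U_2},\,P_{k,U_1}\otimes P_{k,U_2}\big)\le C\lambda .$$

*Proof.* We may assume that $m$ exceeds a constant. Except with probability $Ke^{-\tau m/8}$, every class has at least $\tau m/2$ observations. Condition on such labels.

A test is described by its slices and by the indices of the observations at which they are frozen. There are at most $(pm)^C$ descriptions, and each uses at most $5d^2$ indices. Fix a description and condition on those observations. The test is now a fixed pair of functions, and the other observations remain independent.

Up to an error $C/m$, $\hat P_{k,U}w$ is the mean of $w$ over the other class-$k$ observations. Up to the same error, $(\hat P_{k,U_1}\otimes\hat P_{k,U_2})w$ is a U-statistic of order two in them. Such a U-statistic is an average of means of at least $cm$ independent terms, so Bernstein's inequality applies to it as well [23, Section 5].

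In both cases the terms are bounded and have variance at most $C\mu h^2$, where $\mu$ is the corresponding population law. For any prescribed constant $C'$, the deviation is therefore at most $C(\sqrt{\lambda\,\mu h^2}+\lambda)$ except with probability $(pm)^{-C'}$. A union bound finishes the proof. ∎

From now on we work on the event of Lemma 2. Fix an admissible $\mathcal V$, and assume $T=T(\mathcal V)<\infty$; otherwise (3) holds with all $\varphi_A=0$ and (4) is trivial. For communities $V\in\mathcal V$ and blocks $B\in\hat{\mathcal B}$, define
$$t_B=\max_k\mathrm{KL}\Big(P_{k,B}\,\Big\|\bigotimes_VP_{k,B\cap V}\Big),$$
$$\varepsilon_V=r(V)+\lambda+\sum_{B:\,B\cap V\ne\emptyset}t_B,\qquad \varepsilon_B=\sum_{V:\,B\cap V\ne\emptyset}\varepsilon_V .$$
The two definitions agree for a set that is both a community and a block. Call the nonempty sets $V\cap B$ *cells*. If $U$ is a community or a block, let $\mathcal A(U)$ be its partition into cells.

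**Lemma 3.** *We have $\sum_V\varepsilon_V+\sum_B\varepsilon_B\le C(\Psi(\mathcal V)+p\lambda)$. For every community or block $U$ and every $k$,*
$$D^+\big(\hat P_{k,U},\hat P_{k,U}^{\mathcal A(U)}\big)\le C\varepsilon_U.\tag{10}$$
*If $T=0$, then $\hat{\mathcal B}$ refines $\mathcal V$.*

*Proof.* Join two blocks when they meet a common community. This graph has degree less than $d^2$, so it can be colored with $d^2$ colors. Blocks of one color are independent under $\Pi_k=\bigotimes_VP_{k,V}$. By (5) and data processing, their divergences $\mathrm{KL}(P_{k,B}\|\Pi_{k,B})$ sum to at most $\mathrm{KL}(P_k\|\Pi_k)$. Hence $\sum_Bt_B\le d^2T/\tau$. Each block meets at most $d$ communities and each community meets at most $d$ blocks, which gives the first claim.

Call a set *mixed* if it lies in no single community. Split a mixed set $W$ with $|W|\le d$ into $W\cap V$ and $W\setminus V$, for a community $V$ that meets it. By Lemma 2 and Lemma 1(a,b),
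$$s(W)\le C_0\lambda+C\max_kI(X_{W\cap V};X_{W\setminus V}\mid G=k).$$
This inequality defines $C_0$. If $T=0$, no mixed set is visited, so $\hat{\mathcal B}$ refines $\mathcal V$. In general, the mutual information is at most $t_B$ when $W\subseteq B$, so
$$s(W)\le C(\lambda+t_B)\qquad\text{for mixed }W\subseteq B.\tag{11}$$

We claim that $s(W)\le C\varepsilon_U$ for every $W\subseteq U$ that lies in no single cell. If $U$ is a block, this is (11). Let $U=V$ be a community. Since $W$ lies in no final block, either $s(W)\le C_0\lambda$ or its merge was refused.

If the merge was refused, the blocks then meeting $W$ had more than $d\ge|V|$ features in total. One of them therefore met both $V$ and its complement. That block is connected by sets merged earlier, so one of these sets, $W'$, is mixed. It lies in a final block $B$ that meets $V$. The order of visits and (11) give $s(W)\le s(W')\le C\varepsilon_V$, proving the claim.

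Now split $U$ repeatedly. Whenever a part lies in no single cell, cut it along the split that attains its strength. After fewer than $d$ cuts we reach a partition $\mathcal A'$ refining $\mathcal A(U)$. By the claim and Lemma 1(b,d), $D^+(\hat P_{k,U},\hat P_{k,U}^{\mathcal A'})\le C\varepsilon_U$. Taking marginals on the cells and using (9) gives $D^+(\hat P_{k,U}^{\mathcal A(U)},\hat P_{k,U}^{\mathcal A'})\le C\varepsilon_U$. Lemma 1(b) now gives (10). ∎

We turn to the corrections. Fix $k\ge2$, and abbreviate $P=\hat P_1$ and $Q=\hat P_k$.

*Step 1: each community classifier splits over its cells.* Fix $V$, and write $g=g_{V,k}$, $\mathcal A=\mathcal A(V)$ and $\varepsilon=\varepsilon_V$. The laws $Q_{l,V}$ of Section A.1 satisfy $Q_{k,V}=Q_{1,V}[g]$. By (6), $H^2(P_{l,V},Q_{l,V})\le r(V)/\tau$ for every class $l$. Lemma 2 and Lemma 1(a,b,e) therefore give
$$D(Q_V,P_V[g])\le C\varepsilon.\tag{12}$$

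Put $\mu=P_V^{\mathcal A}[g]$ and $\nu=\mu^{\mathcal A}$. Both are on the grid. By (10), (12) and Lemma 1(b,e),
$$D(\mu,Q_V)\le C\varepsilon.\tag{13}$$
Taking marginals and using (9) gives $D(\nu,Q_V^{\mathcal A})\le C\varepsilon$. Together with (10) for class $k$ and (13), this yields $D(\mu,\nu)\le C\varepsilon$.

Call a function *additive* if it is a sum of functions of single cells. The laws $\mu$ and $\nu$ have densities between $c$ and $C$ with respect to $P_V^{\mathcal A}$, and the density of $\nu$ is a product. So on their common support, which is a product set, $\delta=\log(d\mu/d\nu)$ is bounded and $g-\delta$ is additive. For $y$ in this support, define
$$h_y(x)=g(x)-\sum_{A\in\mathcal A}g(x_A,y_{V\setminus A})+(|\mathcal A|-1)g(y).$$
Then $h_y\in\mathcal G_{2d}(V)$.

The map $g\mapsto h_y$ annihilates additive functions. On the support we may therefore replace $g$ by $\delta-\nu\delta$ in this formula. If $x$ and $y$ are independent with law $\nu$, every argument in the formula has law $\nu$. By Minkowski's inequality, some $y$ satisfies
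$$\nu h_y^2\le4d^2\operatorname{Var}_\nu\delta .$$
Moreover, $h_y-\delta$ is additive, and $\mu$ and $\nu$ have the same cell marginals. Hence $(\mu-\nu)h_y=(\mu-\nu)\delta$. Lemma 1(f) gives $\nu h_y^2\le C\varepsilon$. By the density bounds, (8) and (10),
$$P_V^{\mathcal A}h_y^2+P_Vh_y^2\le C\varepsilon_V.\tag{14}$$

For each cell $A\subseteq V$, define the slice $\varphi_A=g(\cdot,y_{V\setminus A})$. Then $\bigotimes_AP_A[\varphi_A]=\mu[-h_y]$. Since $h_y$ is bounded, $H^2(\mu,\mu[-h_y])\le C\mu h_y^2\le C\varepsilon$. Combining this with (13) and taking marginals gives
$$D(Q_A,P_A[\varphi_A])\le C\varepsilon_V.\tag{15}$$

*Step 2: each block estimate splits into the same slices.* Fix $B$, and write $\mathcal A=\mathcal A(B)$ and $u=\sum_{A\in\mathcal A}\varphi_A\in\mathcal G_d(B)$. Consider the chain
$$Q_B,\qquad Q_B^{\mathcal A},\qquad\bigotimes_AP_A[\varphi_A]=P_B^{\mathcal A}[u],\qquad P_B[u].$$
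Consecutive laws are within $C\varepsilon_B$ in $D$. This follows from (10) for the first pair, from (9) and (15) for the second, and from (10) and Lemma 1(e) for the third. Thus
$$D(Q_B,P_B[u])\le C\varepsilon_B.\tag{16}$$
The minimizer $u_{B,k}$ satisfies the same bound, so $D(P_B[u_{B,k}],P_B[u])\le C\varepsilon_B$.

Take $\nu=P_B[u]$ and $\delta=u_{B,k}-u$. Averaging over $y\sim\nu$ shows that for some grid point $y$, the function $h=\delta-\delta(y)\in\mathcal G_{4d}(B)$ has $\nu h^2\le2\operatorname{Var}_\nu\delta$. Lemma 1(f), followed by (8) and (10), gives
$$P_B^{\mathcal A}h^2+P_Bh^2\le C\varepsilon_B.\tag{17}$$

*Step 3: the corrections are small.* Define
$$a_{V,k}=\bar g_{V,k}-\sum_{A\in\mathcal A(V)}\bar\varphi_A,\qquad a'_{B,k}=\bar u_{B,k}-\sum_{A\in\mathcal A(B)}\bar\varphi_A .$$
Every cell lies in exactly one community and one block, so (3) holds.

Let $a=\bar f-\sum_{A\in\mathcal A}\bar\varphi_A$ be one of these corrections, on the set $U$. It equals $h+\kappa$, where $h$ is the function in (14) or (17) and $\kappa$ is the constant
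$$\kappa=\log P_U^{\mathcal A}e^{\bar f}-\log P_U^{\mathcal A}e^{h+\sum_A\bar\varphi_A}.$$
Both integrals lie between $c$ and $C$. The first is $1+O(\sqrt{\varepsilon_U})$, by $P_Ue^{\bar f}=1$ and (10) with the test $(e^f,1)$. The second is also $1+O(\sqrt{\varepsilon_U})$, because $P_U^{\mathcal A}e^{\sum_A\bar\varphi_A}=1$ and $P_U^{\mathcal A}h^2\le C\varepsilon_U$. Hence $\kappa^2\le C\varepsilon_U$.

It remains to pass from $\hat P_1$ to the law of $X$. For each class $l\ge2$, (12) or (16) for that class says that $\hat P_{l,U}$ is within $C\varepsilon_U$ in $D$ of a bounded tilt of $P_U$. By (8), $\hat P_lh^2\le C\varepsilon_U$ for every $l$. By (8) and Lemma 2, $P_lh^2\le C\varepsilon_U$ for every $l$. So $\|a\|^2\le C\varepsilon_U$, and Lemma 3 gives (4) and the final assertion. ∎

### A.3 Proof of Theorem 2

There are at most $C(pm)^{O(d^2)}$ tests and corrections. Each empirical integral in Algorithm 1 has at most $m^2$ terms, and the maximum over $\alpha$ has a closed form. Algorithm 2 runs at most $C(pm)^{K}$ copies. This proves the bound on the running time.

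Fix $\mathcal V$ and condition on the first sample. On the event of Theorem 4, use the corrections given there. Off this event, (3) still holds with all $\varphi_A=0$. In either case there is a set $I$ of at most $2Kp$ indices such that
$$F+\sum_{i\in I}a_i=\Big(\sum_V\bar g_{V,k}\Big)_{k\le K}.$$
The $a_i$ are bounded and the event fails with probability at most $C/m$. With $\Psi'=\min(\Psi(\mathcal V),p)$, it follows that
$$\mathbb E\sum_{i\in I}\|a_i\|^2\le C(\Psi'+p\lambda).\tag{18}$$

Let $\theta^*$ be the indicator vector of $I$. As $b$ varies, the rules $q^{\theta^*,b}$ are exactly the community Bayes rules for $\mathcal V$. The best intercept, normalized by $b_1=0$, satisfies $\mathbb E\,q^{\theta^*,b}(k\mid X)=\pi_k$. Since $|\sum_V\bar g_{V,k}|\le2p\log(1/\tau)$, it has $|b_k|\le(2p+1)\log(1/\tau)$. Log loss is 2-Lipschitz in the sup norm of the scores. So some grid point $b$ has risk at most $\min_{b'}\mathcal L(q_{\mathcal V,b'})+2/m$.

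Consider the copy $(b,\gamma)$. Put $z_{t,i}=\partial_{\theta_i}\ell_t(\theta_t,b)$, and let $X^{(t)}$ be the $t$th feature vector of the second sample. Then $|z_{t,i}|\le|a_i(X^{(t)})|$ and $\gamma|z_{t,i}|\le1/2$. The update telescopes to
$$\sum_t\theta_{t,i}z_{t,i}=\frac{1/N-\theta_{m+1,i}}{\gamma}.$$
Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, we also have
$$-\sum_tz_{t,i}\le\frac{\log N+\log\theta_{m+1,i}}{\gamma}+\gamma\sum_tz_{t,i}^2 .$$
Sum the first display over all $i$ and the second over $i\in I$. Use $\theta_{m+1,i}>0$ and $\log x\le x$. By convexity of $\ell_t$ in $\theta$,
$$\sum_t\{\ell_t(\theta_t,b)-\ell_t(\theta^*,b)\}\le\sum_{t,i}(\theta_{t,i}-\theta_i^*)z_{t,i}\le\frac{1+|I|\log N}{\gamma}+\gamma\sum_t\sum_{i\in I}|a_i(X^{(t)})|^2 .$$

The sequential likelihood of $\hat q_1,\ldots,\hat q_m$ is the average of the likelihoods of the copies. Their cumulative loss therefore exceeds that of any copy by at most $C\log(pm)$. Each $\hat q_t$ is independent of observation $t$, and $\mathcal L(\hat q)\le m^{-1}\sum_t\mathcal L(\hat q_t)$ by convexity. Taking expectations and using (18), we get, for every $\gamma$ on the grid,
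$$\mathbb E\,\mathcal L(\hat q)\le\min_b\mathcal L(q_{\mathcal V,b})+\frac{Cp\lambda}{\gamma}+C\gamma(\Psi'+p\lambda).$$
The number $\sqrt{p\lambda/(\Psi'+p\lambda)}$ lies in $[c/\sqrt m,1]$, so some $\gamma$ on the grid is within a constant factor of it. This proves (1). Theorem 1 and the inequality $\sqrt{xy}\le\epsilon x+y/\epsilon$ give (2). ∎

### A.4 Proof of Theorem 3

Let $X\in\{-1,1\}^p$, with equal priors and $P_1$ uniform. Put $\xi^2=c_0\min(1/p,\log p/m)$, where $c_0$ is a small absolute constant. For a perfect matching $M$ of the features, let $P_2$ have density $\prod_{\{i,j\}\in M}(1+\xi x_ix_j)$ with respect to $P_1$. For all pairs set
$$q_{\{i,j\}}(2\mid x)=\frac{1+\xi x_ix_j}{2+\xi x_ix_j},$$
and let the singleton classifiers output $1/2$. These classifiers do not depend on $M$, and $\Psi(M)=0$.

The fraction of matchings that share at least $p/4$ edges with a given one is at most $2^{p/2}(p/2)^{-p/4}\le p^{-p/8}$. Greedy selection therefore gives at least $p^{p/8}$ matchings, any two of which share fewer than $p/4$ edges.

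The divergence of the law of $2m$ observations from the law with both classes uniform is at most $mp\xi^2/2\le c_0p\log p/2$. By Fano's inequality, any estimator of $M$ errs with average probability at least $1/2$ over this family.

The true log odds are
$$f_M=\frac p4\log(1-\xi^2)+\operatorname{artanh}(\xi)\sum_{\{i,j\}\in M}x_ix_j .$$
For two distinct matchings in the family, $Z=f_M-f_{M'}$ has degree two and $P_1Z^2\ge p\xi^2/2$. Bonami's inequality for degree two [24, Chapter 9] states that $P_1Z^4\le81(P_1Z^2)^2$. By the Paley–Zygmund inequality, $Z^2\ge p\xi^2/4$ with $P_1$-probability at least $1/324$.

Also $P_1f_M^2\le Cc_0$. For small $c_0$, the event above occurs together with $|f_M|,|f_{M'}|\le1$ with probability at least $1/648$. The class-2 posteriors thus satisfy $P_1(\eta_M-\eta_{M'})^2\ge cp\xi^2$.

The law of $X$ dominates $P_1/2$. By Pinsker's inequality, any rule $q$ has excess risk at least $P_1(q(2\mid\cdot)-\eta_M)^2$. Estimate $M$ by the posterior nearest to $q$ in $L^2(P_1)$. Whenever this estimate is wrong, the excess risk is at least $cp\xi^2/4$. ∎

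### A.5 Proof of Theorem 5

Work on the event of Theorem 4, so that $\hat{\mathcal B}$ refines $\mathcal V$. The true log likelihood ratio on $V$ is the bounded function
$$f_{V,k}=\log\frac{\eta_V(k\mid\cdot)}{\eta_V(1\mid\cdot)}-\log\frac{\pi_k}{\pi_1},\qquad\text{with }P_1e^{f_{V,k}}=1 .$$
Pinsker's inequality gives $\|g_{V,k}-\log(\pi_k/\pi_1)-f_{V,k}\|^2\le Cr(V)$. Together with Lemma 2, this shows that $\log\hat P_1e^{g_{V,k}}$ is within $C\sqrt{r(V)+\lambda}$ of $\log(\pi_k/\pi_1)$. Hence $\|\bar g_{V,k}-f_{V,k}\|^2\le C(r(V)+\lambda)$.

The cells are now the blocks, so the construction in Step 3 gives (3) separately on each community. Therefore $F_k=\sum_V(f_{V,k}+\zeta_{V,k})$, where $\zeta_{V,k}$ is a bounded function of $x_V$ and
$$\sum_V\|\zeta_{V,k}\|^2\le C(R(\mathcal V)+p\lambda).$$

For $k\ne l$ let $\Lambda=\log(dP_l/dP_k)$. Let $t\in[0,1]$ minimize $P_ke^{t\Lambda}$, and call the minimum $e^{-J_{kl}}$. By independence and boundedness,
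$$P_k(F_l\ge F_k)\le\prod_VP_ke^{t(f_{V,l}-f_{V,k})+t(\zeta_{V,l}-\zeta_{V,k})}\le e^{-J_{kl}}\prod_V\big(1+C\|\zeta_{V,l}\|+C\|\zeta_{V,k}\|\big).$$
With $J=\min_{k\ne l}J_{kl}$, Cauchy–Schwarz gives
$$\mathrm{Err}\le K\exp\Big(-J+C\sqrt{p(R(\mathcal V)+p\lambda)}\Big).$$

Now take a pair $k,l$ attaining $J$. The convex function $t\mapsto P_ke^{t\Lambda}$ equals one at both endpoints, so its minimizer is stationary. Under the product law $P_k[t\Lambda]$, the variable $\Lambda$ therefore has mean zero and variance at most $Cp$. By Jensen's inequality,
$$\mathrm{Err}^*\ge\tau\int\min(dP_k,dP_l)\ge\tau e^{-J}P_k[t\Lambda]\,e^{-|\Lambda|}\ge\tau e^{-J-C\sqrt p}.$$
Comparing the last two displays proves the theorem. ∎
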